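\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}

\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\prob}[2]{\mathrm{Prob}(#1 \mid #2)}
\newcommand{\realworld}{\omega^{\star}}

\newtcolorbox{reduction}{title={Reduction},colback=cyan!5!white}

\newtheorem{lemma}{Lemma}
\newtheorem{theo}[lemma]{Theorem}

\begin{document}
\title{A Short Proof that Persuasion is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In the persuasion problem of Wojtowicz \cite{Woj24},
a speaker holds a list of true facts and wants to know whether stating some of them
can bring a listener's belief in a goal up to a given threshold.
Grastien \cite{Gra25} found an error in the original hardness argument,
and proved the problem \textsc{np-hard} by a new reduction from \textsc{Exact Cover}.
That reduction has four types of worlds and three probability values,
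tuned so that covering the universe takes priority over avoiding overlaps.

A shorter proof can be read off an earlier paper on association rules,
by Bessiere, Belaid and Lazaar \cite[Theorem~1]{BBL20}:
take their transactions as equally likely worlds,
their distinguished item as the goal, and their other items as facts.
They reduce from \textsc{3-Sat} with five families of transactions, two of them replicated,
and show by counting that every solution encodes a consistent, satisfying assignment.
This is the simplest earlier proof that we know.

We give a simpler one, from \textsc{Independent Set}.
The worlds are the vertices and edges of the graph, plus one extra world, all equally likely.
Both earlier proofs use weights or copies
to force every persuasive set of facts to obey all the constraints of the source problem.
We let constraints be violated, and repair the violations afterwards.
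Weights, copies and gadgets then become unnecessary,
and the analysis comes down to one inequality.

The ingredients have precedents.
Angluin and Laird \cite{AL88} used vertices as positive examples and edges as negative examples
to show that fitting a conjunction with the fewest errors is hard.
Our repair step, which deletes one endpoint of each edge, is a textbook argument \cite[Chapter~3]{AS16}.
Hoefer, Manurangsi and Psomas \cite{HMP20} reduced \textsc{Independent Set}
to a different persuasion problem, in which the speaker commits to a signalling scheme.
The only result that our proof takes from the literature is the hardness of \textsc{Independent Set}.

\section{Notation and Problem Statement}

We follow the definitions of \cite{Gra25}.
A \emph{probability space} $P = \tuple{\Omega,F,\pi}$ consists of a finite set $\Omega$ of \emph{worlds},
a family $F$ of subsets of $\Omega$ called \emph{events} (the facts),
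and a probability distribution $\pi$ on $\Omega$.
We write $\pi^*(S) = \sum_{\omega \in S} \pi(\omega)$.
Some world $\realworld$ with $\pi(\realworld) > 0$, the \emph{real world},
is required to lie in every event of $F$.
An event \emph{rejects} the worlds that lie outside it.

An \emph{observation} is any $R \subseteq F$.
Its intersection $\bigcap R$ is the set of worlds that no event of $R$ rejects;
in particular, $\bigcap \emptyset = \Omega$.

A \emph{persuasion problem instance} (PPI) $\tuple{P,E,\tau}$ adds to $P$
a \emph{goal} $E \subseteq \Omega$ and a \emph{threshold} $\tau \in [0,1]$.
Sets are listed explicitly and numbers are rational.
An observation $R$ is a \emph{solution} if
\[
  \prob{E}{R} \;=\; \frac{\pi^*(E \cap \bigcap R)}{\pi^*(\bigcap R)} \;\ge\; \tau .
\]
\textsc{Persuasion} asks whether a given PPI admits a solution.

\section{Hardness of Persuasion}

\subsection{Independent Set}

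An \emph{Independent Set Instance} (ISI) $\tuple{V,L,k}$ consists of a finite simple graph,
with vertex set $V$ and edge set $L$, and an integer $k$ with $1 \le k \le |V|$.
For $U \subseteq V$, let $m(U)$ be the number of edges with both endpoints in $U$.
A \emph{solution} is a set $U \subseteq V$ with $|U| \ge k$ and $m(U) = 0$.
\textsc{Independent Set}, which asks whether a given ISI admits a solution,
is \textsc{np-complete} \cite[Problem GT20]{GJ79}.

\subsection{Reduction}

Vertices count in favour of the goal and edges count against it.
Each vertex has an event that rejects the edges at that vertex,
at the price of rejecting the vertex itself.
One more world counts against the goal and is never rejected.
The threshold asks for odds of $k$ to $1$.

Fig.~\ref{fig::reduction} gives the construction.
It takes polynomial time, and it produces a valid PPI
because $\realworld$ has positive probability and lies in every event.

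\begin{figure}[ht]
\begin{reduction}
The ISI $\tuple{V,L,k}$ is mapped to the PPI $\tuple{\tuple{\Omega,F,\pi},E,\tau}$ in which
\begin{itemize}
  \item $\Omega$ is the disjoint union of $V$, $L$ and $\{\realworld\}$, and $\pi$ is uniform;
  \item $F = \{F_v \mid v \in V\}$, where $F_v$ rejects exactly $v$ and the edges incident to $v$;
  \item $E = V$ and $\tau = k/(k+1)$.
\end{itemize}
\end{reduction}
\caption{From \textsc{Independent Set} to \textsc{Persuasion}.}
\label{fig::reduction}
\end{figure}

\subsection{Properties of the reduction}

The observations are exactly the sets $R_U = \{F_v \mid v \in V \setminus U\}$ with $U \subseteq V$.

\begin{lemma}\label{lemma::odds}
  $R_U$ is a solution to the PPI iff $|U| \ge k\,(m(U)+1)$.
\end{lemma}

\begin{proof}
  The worlds not rejected by $R_U$ are the vertices of $U$,
  the $m(U)$ edges with both endpoints in $U$, and $\realworld$.
  Hence
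  \[
    \prob{E}{R_U} = \frac{|U|}{|U| + m(U) + 1},
  \]
  which is at least $k/(k+1)$ iff $|U| \ge k\,(m(U)+1)$.
\end{proof}

\begin{theo}\label{theo::main}
  \textsc{Persuasion} is \textsc{np-hard},
  even if $\pi$ is uniform and each world is rejected by at most two events.
\end{theo}

\begin{proof}
  The PPI of Fig.~\ref{fig::reduction} obeys both restrictions.
  We show that it has a solution iff the ISI has one.

  If $U$ solves the ISI, then $|U| \ge k$ and $m(U) = 0$,
  so $R_U$ solves the PPI by Lemma~\ref{lemma::odds}.

  Conversely, let $R_U$ solve the PPI.
  Choose one endpoint of each of the $m(U)$ edges inside $U$, and delete the chosen vertices from $U$.
  The remaining set contains no edge.
  By Lemma~\ref{lemma::odds} and $k \ge 1$, its size is at least
  \[
    |U| - m(U) \;\ge\; k + (k-1)\,m(U) \;\ge\; k,
  \]
  so it solves the ISI.
\end{proof}

The proof is now complete.
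The two earlier reductions each have a further feature, and either can be recovered with a small change.

\paragraph{Fixed threshold.}
The reduction of \cite{BBL20} always has $\tau = 1/2$.
Ours adapts to any fixed rational threshold strictly between $0$ and $1$.
Write it as $\tau = a/(a+b)$ with positive integers $a$ and $b$.
Replace each world in $E$ by $a$ copies and each other world by $bk$ copies,
take one copy of $\realworld$ as the real world, and keep $\pi$ uniform.
The size stays polynomial because $k \le |V|$.
Now
\[
  \prob{E}{R_U} = \frac{a|U|}{a|U| + bk\,(m(U)+1)},
\]
which is at least $a/(a+b)$ iff $|U| \ge k\,(m(U)+1)$.
So Lemma~\ref{lemma::odds} still holds, and the proof of Theorem~\ref{theo::main} is unchanged.
By contrast, the case $\tau = 0$ is trivial, and the case $\tau = 1$ is in \textsc{p} \cite{Gra25}.

\paragraph{True goal.}
The definition does not require the real world to lie in $E$, but the reduction of \cite{Gra25} allows it.
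To obtain this here, add an isolated vertex $u$ to the graph and increase $k$ by one,
which preserves the answer to the ISI.
Then apply the reduction and remove $F_u$ from $F$.
The removal creates no new solution,
and any solution $U$ to the original ISI still gives the solution $R_{U \cup \{u\}}$, which does not use $F_u$.
The world $u$ lies in $E$ and in every remaining event, so it can serve as the real world.

\end{document}
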